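# Sparse Conjoint Analysis With Discrete Attribute Levels: Finite-Sample Rates for Typical Partworths

Claude

*Autonomous unpublished manuscript*

***Abstract*—Choice-based conjoint analysis (CA) infers partworths from binary choices between products. Sharp error bounds are known for continuously distributed attributes. For attributes with a few levels, the known bounds stall at an error that is polynomial in the inverse sparsity. This paper shows that the obstruction is arithmetic and is almost always absent. We study the probit model with a unit-norm $s$-sparse partworth vector in $\mathbb R^p$, a known noise level $\sigma\le1$, $k$ adversarial outliers, and $N$ questions with i.i.d. symmetric entries from a fixed finite alphabet. Suppose that the non-zero partworths are normalized Gaussian variables, $s\gg\log(ep/s)$, and $N\gtrsim s\log^4(ep/s)$. Then a short sequence of convex programs attains, with high probability, the error $O(\sqrt{\sigma s/N}+(s+k)/N+e^{-cs})$, where $k$ carries an extra factor $\sqrt{\log(eN/k)}$ if $\sigma>0$. The first two terms are unavoidable for every non-adaptive questionnaire of the same power, even when the support is known. For $\pm1$ questions the last term can be taken as $2^{-(1-\gamma)s}$ for any fixed $\gamma\in(0,1)$, and this exponent is optimal in the noiseless case. For an arbitrary partworth vector $\mathbf w$, a similar bound holds with $s\log(ep/s)$ in place of $s$ and last term $\|\mathbf w\|_3^3$.**

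***Index Terms*—Conjoint analysis, discrete designs, one-bit compressed sensing, outliers, sparse estimation.**

## I. Introduction

Conjoint analysis (CA) measures preferences by showing people hypothetical products and recording which ones they choose [2]. The utility of a product is modeled as a linear function of its attributes, and the coefficients, called *partworths*, are the quantities to be estimated. Tsakonas, Jaldén, Sidiropoulos and Ottersten [1] formulated choice-based CA as a probit model with sparse partworths and sparse outliers. They gave identifiability and consistency conditions, and showed that at points of maximal support the Cramér-Rao lower bound (CRLB) equals that of an oracle who knows the support. The accuracy attainable from finitely many choices was left open.

Much has since been learned about *Gaussian* questions, mostly under the name of one-bit compressed sensing. For $s$ non-zero partworths and $N$ noiseless answers, the best error is $s/N$ up to logarithmic factors [3], and iterative hard thresholding attains it [4]. That algorithm also tolerates adversarial sign flips [5] and probit or logistic noise [6]. Related lower bounds appear in [7], [8], and log-concave questions can be handled by localization [9].

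A conjoint questionnaire is rarely of this kind. In the coffee-maker study analyzed in [1], every attribute has two or three levels. Discreteness is a real obstacle: the vectors $(1,0)$ and $(1,1/2)$ give the same answer to every question in $\{\pm1\}^2$. The available guarantees for such questions contain a term that does not decrease with $N$. For a unit vector $\mathbf w$, this term is of order $\|\mathbf w\|_\infty^{1/4}$ in [10] and $\|\mathbf w\|_\infty^{1/2}$ in [11], so it never falls below $s^{-1/4}$. The usual remedy is to add a known continuous dither before the sign is taken [12], [13]. In CA this would require a continuous attribute whose partworth is already known. On the prediction side, [14] learns an arbitrary halfspace on the hypercube in fully polynomial time, with an error that is a power of the corrupted fraction.

*Contributions:* We show that, for typical partworths, random discrete questions are as informative as continuous ones over an exponentially long range of sample sizes. In that range a polynomial-time estimator attains the oracle rate. This holds up to a constant if there is no noise or there are no outliers, and up to a root-logarithmic factor on the outlier term otherwise. For noiseless $\pm1$ questions the limiting accuracy is $2^{-(1+o(1))s}$, in place of the earlier guarantee of at best $s^{-1/4}$. For arbitrary partworths we reduce the non-vanishing term to $\|\mathbf w\|_3^3\le\|\mathbf w\|_\infty$, which is sharp for flat vectors. Throughout, the entries of a question are i.i.d. and symmetric, and the signal-to-noise ratio is known.

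The main step is to prove that the *near-ties*, i.e., the questions on which the respondent is almost indifferent, are well spread in every direction orthogonal to $\mathbf w$, even for exponentially small utility gaps. Two earlier results are related. Hall and Li [15] showed that conditional means are nearly linear along most directions, and Borgs, Chayes and Pittel [16] analyzed signed sums of random numbers at scale $2^{-s}$. Our Fourier estimates follow Halász [17] and Rudelson and Vershynin [18]. The estimator and its analysis borrow the matching loss [19], localization [9], a partly unpenalized support [20], and the small-ball method [21].

Section II states the model and the upper bounds, and Section III gives lower bounds. Section IV studies the near-ties. Section V constructs the estimator and completes the proofs, and Section VI concludes.

## II. Discrete CA Modeling & Main Results

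Following [1], question $i$ is a difference $\mathbf d_i\in\mathbb R^p$ of two product profiles, and the answer is

$$y_i=\operatorname{sign}(\mathbf d_i^{\rm T}\mathbf w+e_i+o_i),\qquad i=1,\dots,N,\tag{1}$$

with $\operatorname{sign}(0)=1$. The vector $\mathbf w$ has unit Euclidean norm $\|\mathbf w\|=1$, and its support $\mathcal S$ has at most $s$ elements. The errors $e_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, where $0\le\sigma\le1$. At most $k\le N$ of the outliers $o_i$ are non-zero. They are unbounded and may depend on $\mathbf w$, the questions and the errors. The estimators know $s$ and $\sigma$, but not $k$.

The entries of the questions are i.i.d., independent of $\mathbf w$ and of the errors. Their law $\nu$ is symmetric, has unit variance, and is supported on a finite alphabet. Let $\mu<1$ be its largest atom. Comparing a random two-level profile with its opposite gives $\pm1$ entries and $\mu=1/2$. Comparing two independent random profiles with identically distributed, numerically coded attributes also fits the model after rescaling. We write

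$$L=\log(ep/s),\qquad k_\sigma=\begin{cases}k,&\sigma=0,\\ k\sqrt{\log(eN/k)},&\sigma>0,\end{cases}$$

with $k_\sigma=0$ if $k=0$.

By *typical* partworths we mean the following. The support is any fixed set of size $s$, and

$$\mathbf w_{\mathcal S}=\boldsymbol\xi/\|\boldsymbol\xi\|,\qquad \xi_j=\bar\xi_j+\zeta_j.\tag{2}$$

The numbers $\bar\xi_j\in[-1,1]$ are arbitrary, and the $\zeta_j$ are i.i.d. sub-Gaussian variables with a bounded density. This includes the uniform law on the sphere. It also includes any fixed bounded pattern of partworths subjected to a small jitter of fixed size.

The estimators $\hat{\mathbf w}_1$ and $\hat{\mathbf w}_2$ below are defined in Section V. Each solves $O(\log N)$ convex programs, which are linear programs when $\sigma=0$.

*Theorem 1:* *Fix $\gamma\in(0,1)$ and let $\mathbf w$ follow (2). With probability at least $1-Ce^{-cs}$,*

$$\|\hat{\mathbf w}_1-\mathbf w\|\le C\Big(\sqrt{\frac{\sigma sL}{N}}+\frac{sL+k_\sigma}{N}+\mu^{(1-\gamma)s}\Big).\tag{3}$$

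*If $N\ge CsL^4$, then with probability at least $1-Ce^{-cs/L}$,*

$$\|\hat{\mathbf w}_2-\mathbf w\|\le C\Big(\sqrt{\frac{\sigma s}{N}}+\frac{s+k_\sigma}{N}+\mu^{(1-\gamma)s}\Big).\tag{4}$$

*The constants, including the tuning constants of the estimators, depend only on $\nu$, $\gamma$ and the law of $\zeta_1$.*

The right side of (4) does not involve $p$, in agreement with the oracle form of the CRLB in [1].

For a fixed $\mathbf w$, the last term is controlled by arithmetic structure. For $x\sim\nu$, define

$$q(b)=1-(\mathbb E\cos bx)^2,\qquad Q(t)=\sum_jq(tw_j),$$

$$\Lambda(\mathbf w)=\inf\{t>0:\ Q(t)<8\log(t/3)\}.$$

For $\pm1$ entries, $q(b)=\sin^2b$. Thus $\Lambda(\mathbf w)$ measures the dilation needed to bring $\mathbf w$ close to a lattice. It is a variant of the least common denominator of [18].

*Theorem 2:* *For every $s$-sparse unit vector $\mathbf w$, with probability at least $1-Ce^{-sL}$,*

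$$\|\hat{\mathbf w}_1-\mathbf w\|\le C\Big(\sqrt{\frac{\sigma sL}{N}}+\frac{sL+k_\sigma}{N}+\|\mathbf w\|_3^3\Big).\tag{5}$$

*If $\|\mathbf w\|_\infty\le c$, the last term can be replaced by $1/\Lambda(\mathbf w)$, which is at most $C\|\mathbf w\|_3^3$. All constants, including the tuning constants, depend only on $\nu$.*

Unnumbered constants $C,c>0$ may change from line to line. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $Z$ for a standard normal variable.

## III. Lower Bounds

We first identify the terms of (4) that are necessary. In Theorems 3 and 4 the support is known, $\mathbf w$ is uniform on the unit sphere of $\mathbb R^s$, and $s$ exceeds an absolute constant.

A ball of radius $\epsilon$ covers at most a fraction $\epsilon^{n-1}$ of the unit sphere of $\mathbb R^n$. This follows from the monotonicity of the surface area of convex bodies, and is used in both proofs.

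### A. Arbitrary Questionnaires

*Theorem 3:* *Let the questions be any real vectors, independent of $\mathbf w$ and the errors, with $\mathbb E\|\mathbf d_i\|^2\le s$. There is a rule for placing at most $k$ outliers such that every estimator has, with probability at least $1/2$,*

$$\|\hat{\mathbf w}-\mathbf w\|\ge c\min\Big\{1,\ \sqrt{\frac{\sigma s}{N}}+\frac{s+k}{N}\Big\}.$$

*Proof:* Fix $\eta\in(0,1/2]$ and write $\mathbf w=\sqrt{1-\eta^2}\,\mathbf w'+\eta\mathbf w''$, where $(\mathbf w',\mathbf w'')$ is a uniform orthonormal pair. Reveal $\mathbf w'$ to the estimator. Given $\mathbf w'$, a fixed point lies within $\eta/2$ of $\mathbf w$ with probability at most $2^{2-s}$. Fano's inequality [22] therefore gives

$$\Pr(\|\hat{\mathbf w}-\mathbf w\|\le\eta/2)\le\frac{I+\log2}{(s-2)\log2},\tag{6}$$

where $I$ is the mutual information between $\mathbf w''$ and the answers, given $\mathbf w'$ and the questions.

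Suppose first that there are no outliers. The answers are then conditionally independent, so $I$ is at most the sum of the single-question informations. A question of norm $\beta\sqrt s>0$ has the answer $\operatorname{sign}(X+\eta X'+\sigma'Z)$, where

$$X=\sqrt{1-\eta^2}\,\mathbf d_i^{\rm T}\mathbf w'/\beta,\qquad X'=\mathbf d_i^{\rm T}\mathbf w''/\beta,\qquad\sigma'=\sigma/\beta.$$

The formula for a two-dimensional marginal of the sphere shows that $(X,X')$ has density at most $Ce^{-x'^2/4}$. The information in this answer is at most its expected Kullback-Leibler divergence from any reference law that depends only on $X$.

If $\sigma'\ge\eta$, use the reference probability $\Phi(X/\sigma')$. The binary divergence satisfies

$$\int\operatorname{kl}\big(\Phi(t+b),\Phi(t)\big)\,dt\le C(b^2+|b|^3).$$

For $|b|\le1$, this follows by bounding the integrand by $(\Phi(t+b)-\Phi(t))^2/(\Phi(t)\Phi(-t))$. For $|b|>1$, the integrand is at most $C(1+t^2)$ on $|t|\le2|b|$ and at most $C(1+t^2)e^{-t^2/8}$ elsewhere. The information is thus at most $C\eta^2/\sigma'$.

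If $\sigma'<\eta$, use $\Phi(X/\eta)$ and bound the divergence by the cross-entropy. We have

$$-\int\log\Phi\big(t\operatorname{sign}(t+b)\big)\,dt\le C(1+|b|^3).$$

Taking $b=X'+\sigma'Z/\eta$ bounds the information by $C\eta$.

In both cases it is at most $C\min\{\eta,\beta\eta^2/\sigma\}$. Since $\mathbb E\beta\le1$, we get $I\le CN\min\{\eta,\eta^2/\sigma\}$. The choice $\eta=c\min\{1,s/N+\sqrt{\sigma s/N}\}$ makes (6) at most $1/2$.

For the outlier term, take $\eta=ck/N$. Replacing an answer by $\operatorname{sign}(X+\sigma'Z)$ changes it with probability at most $C\eta$. With probability at least $3/4$, the adversary can make all these replacements using at most $k$ outliers. The replaced answers are independent of $\mathbf w''$ given $\mathbf w'$, so the left side of (6) is at most $1/4+2^{2-s}$. The larger of the two choices of $\eta$ proves the theorem. ■

Hence, for $CsL^4\le N\le\mu^{-(1-\gamma)s}$ and large $s/L$, the rate in (4) is optimal up to a constant if $\sigma=0$ or $k=0$. In these cases Gaussian questions can gain at most a constant factor over discrete ones.

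### B. Discrete Questionnaires

*Theorem 4:* *Let $\sigma=0$ and $k=0$, and let the entries of the questions belong to a fixed alphabet of $\ell\ge2$ symbols. For any number of questions, even adaptively chosen, every estimator has error at least $cs\ell^{-s}$ with probability at least $1/2$.*

*Proof:* The possible questions define at most $\ell^s$ hyperplanes through the origin. These cut the sphere into at most $2(e\ell^s/(s-1))^{s-1}$ cells [23]. Given its internal randomness, an estimator is constant on each cell. Its probability of error at most $\epsilon$ is therefore at most $2(e\epsilon\ell^s/(s-1))^{s-1}$. ■

When $\nu$ is uniform on its alphabet, $\mu=1/\ell$. The exponent of the last term in Theorem 1 is then optimal at $\sigma=0$.

*Remark 1:* The last term of (5) is also needed. For odd $s\ge3$, the unit vectors proportional to $(1,1,\dots,1)$ and $(3/2,1,\dots,1)$ give identical noiseless answers to all $\pm1$ questions. Their distance is at least $1/(4\sqrt s)$, and both satisfy $\|\mathbf w\|_3^3\le3/(2\sqrt s)$.

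## IV. Regularity of the Near-Ties

Let $\mathbf x$ denote a generic question and let $u=\mathbf x^{\rm T}\mathbf w$. We call $\mathbf w$ *$(\rho,A)$-regular* if

$$\mathbb E\big[1_{\{|u|\le\delta\}}e^{\mathbf x^{\rm T}\mathbf h}\big]\le A\delta e^{A\|\mathbf h\|^2}\quad\text{for all }\delta\ge\rho,\ \mathbf h\in\mathbb R^p,\tag{7a}$$

$$\mathbb E\big[1_{\{0<u\le\delta\}}(\mathbf x^{\rm T}\mathbf h)_+\big]\ge\delta\|\mathbf h\|/A\quad\text{for all }\delta\in[\rho,1],\ \mathbf h\perp\mathbf w.\tag{7b}$$

Gaussian questions have these properties at every scale. Our goal is to find how small $\rho$ can be for discrete ones.

### A. A Fourier Criterion

For $\mathbf h\in\mathbb C^p$, let $G(t,\mathbf h)=\mathbb Ee^{\mathrm itu+\mathbf x^{\rm T}\mathbf h}$.

*Lemma 1:*

(a) $|G(t,\mathbf h)|\le\exp(C\|\mathbf h\|^2-Q(t)/4)$.

(b) Let $V=\mathbf x^{\rm T}\mathbf h$ for a real unit vector $\mathbf h\perp\mathbf w$. As $\|\mathbf w\|_\infty\to0$, the quantities $\mathbb E[V^je^{\mathrm itu}]$ for $j=0,1,2$ tend to $e^{-t^2/2}$, $0$ and $e^{-t^2/2}$, respectively. The convergence is uniform in $p$, in $\mathbf h$ and in bounded $t$.

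(c) In the same limit, $\mathbb E[Vf(u)]\to0$, uniformly also over nondecreasing $f$ with $|f|\le1$.

*Proof:* Let $m(z)=\mathbb Ee^{zx}$, and let $x,x'$ be independent with law $\nu$. By symmetry, for real $a,b$,

$$|m(a+\mathrm ib)|^2=\mathbb E\big[\cosh(a(x+x'))\cos(b(x-x'))\big]\le1-q(b)+\big(m(a)^2-1\big).$$

Since $0\le q\le1$, the right side is at most

$$e^{-q(b)}\big[1+3(m(a)^2-1)\big]\le e^{-q(b)}m(a)^6\le e^{-q(b)+Ca^2}.$$

Also, $\sqrt{q(b)}$ is the standard deviation of $e^{\mathrm ibx}$, so it is 1-Lipschitz. Hence $q(tw_j+b)\ge q(tw_j)/2-b^2$. Multiplying over the coordinates proves (a).

Near zero, $\kappa=\log m$ satisfies $\kappa(z)=z^2/2+O(|z|^4)$. Thus $G(t,\mathbf 0)\to e^{-t^2/2}$. The other two expectations in (b) equal $G(t,\mathbf 0)S_1$ and $G(t,\mathbf 0)(S_2+S_1^2)$, where

$$S_1=\sum_jh_j\kappa'(\mathrm itw_j)=\mathrm it\,\mathbf h^{\rm T}\mathbf w+O(\|\mathbf w\|_\infty^2),$$

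$$S_2=\sum_jh_j^2\kappa''(\mathrm itw_j)=1+O(\|\mathbf w\|_\infty^2).$$

This proves (b).

By (b) and Lévy's continuity theorem, the distribution function of $u$ converges uniformly to $\Phi$ under both probability measures $\frac12(1\pm V)^2d\mathbb P$. The two means of $f(u)$ differ by $2\mathbb E[Vf(u)]$, which proves (c). ■

We smooth the indicators in (7) with the Fejér kernel $\psi(y)=(1-\cos y)/(\pi y^2)$. It satisfies $0\le\psi(y)\le\min\{1,y^{-2}\}$, and $\psi\ge1/7$ on $[-1,1]$. For $W_{\delta,z}=\delta^{-1}\psi(u/\delta-z)$, Fourier inversion gives

$$\mathbb E\big[W_{\delta,z}e^{\mathbf x^{\rm T}\mathbf h}\big]=\frac1{2\pi}\int(1-\delta|t|)_+e^{-\mathrm it\delta z}G(t,\mathbf h)\,dt.\tag{8}$$

Given a cutoff $\Omega$, let $H_{\delta,z}(\mathbf h)$ be the contribution of $|t|>\Omega$ to (8).

*Lemma 2:* For every $B\ge1$ there are $K,A,\Omega_0\ge1$ and $\epsilon\in(0,1)$, depending only on $B$ and $\nu$, with the following property. Suppose that $\|\mathbf w\|_\infty\le\epsilon$, $\Omega\ge\Omega_0$, and

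(i) $e^{-Q(t)/4}\le B/t^2$ for $0<|t|\le\Omega$;

(ii) $|H_{\delta,z}(\mathbf h)|\le\epsilon e^{B\|\mathbf h\|^2}$ for all $\mathbf h\in\mathbb C^p$, $z\in\{0,K\}$ and $\delta\in\{\delta_0,2\delta_0,4\delta_0,\dots\}$.

Then $\mathbf w$ is $(2K\delta_0,A)$-regular.

*Proof:* By Lemma 1(a), (i) and (ii), the modulus of (8) is at most $Ce^{C\|\mathbf h\|^2}$, with $C$ independent of $K$. Since $1_{\{|u|\le\delta\}}\le7\delta W_{\delta,0}$, we obtain (7a) on the dyadic grid, and hence for all $\delta\ge\delta_0$.

Now let $\delta$ be a grid value with $2K\delta\le1$. Put $W=W_{\delta,K}$ and $V=\mathbf x^{\rm T}\mathbf h$, where $\mathbf h\perp\mathbf w$ is a unit vector. The bound just proved gives $\mathbb E[WV^4]\le C$.

To compute $\mathbb E[WV]$ and $\mathbb E[WV^2]$, replace $\mathbf h$ by $\lambda\mathbf h$ in (8) and differentiate at $\lambda=0$. By Cauchy's estimate on $|\lambda|=1$, the frequencies $|t|>\Omega_0$ contribute at most $C(1/\Omega_0+\epsilon)$. Lemma 1(b) applies to the remaining frequencies. Taking $\Omega_0$ large and then $\epsilon$ small, we can therefore make $\mathbb E[WV]$ as close to zero as we wish, and $\mathbb E[WV^2]$ as close as we wish to

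$$\int\psi(y)\varphi(\delta(y+K))\,dy\ge\tfrac27\varphi(1).$$

Hölder's inequality gives $\mathbb E[W|V|]\ge(\mathbb E[WV^2])^{3/2}/(\mathbb E[WV^4])^{1/2}$. It follows that $\mathbb E[WV_+]\ge c$, with $c$ independent of $K$.

Finally, split the event $|u-K\delta|\ge K\delta$ into dyadic shells. By (7a), its contribution to $\mathbb E[W|V|]$ is at most

$$\sum_{j\ge0}\frac{\delta}{(2^jK\delta)^2}\,C\,2^{j+2}K\delta\le\frac{C'}K.$$

For large $K$, the bound $W\le1/\delta$ then yields $\mathbb E[1_{\{0<u<2K\delta\}}V_+]\ge c\delta/2$. Rounding down to the grid proves (7b). ■

### B. Fixed Partworths

*Proposition 1:* We have $1/\Lambda(\mathbf w)\le C\|\mathbf w\|_3^3$. If $\|\mathbf w\|_\infty\le c$, then $\mathbf w$ is $(C/\Lambda(\mathbf w),A)$-regular. The constants depend only on $\nu$.

*Proof:* Since $q(b)=\mathbb E[1-\cos(b(x-x'))]\ge b^2-C|b|^3$, we have $Q(t)\ge t^2/2\ge8\log(t/3)$ for $0<t\le c/\|\mathbf w\|_3^3$. This proves the first claim, and shows that $\Lambda(\mathbf w)\ge c/\|\mathbf w\|_\infty$.

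Apply Lemma 2 with $B=9$, $\Omega=\Lambda(\mathbf w)$ and $\delta_0=1/\Omega$. Condition (i) follows from the definition of $\Lambda$, and $H_{\delta,z}$ vanishes. ■

### C. Typical Partworths

To reach the scale $\mu^s$, we use cancellation between the high frequencies in (8). The difficulty is that (ii) must hold for all $\mathbf h$ at once. We handle this by bounding a single Hilbert norm that controls every $\mathbf h$.

*Proposition 2:* In the setting of Theorem 1 there is a constant $A$ such that, for any fixed $\epsilon'>0$, the following holds with probability at least $1-Ce^{-cs}$: $\mathbf w$ is $(\mu^{(1-\gamma)s},A)$-regular and $\|\mathbf w\|_\infty\le\epsilon'$. Here $C$ and $c$ may also depend on $\epsilon'$.

*Proof:* We may assume that $s$ is large and that $\mathcal S=\{1,\dots,s\}$. Extend $\boldsymbol\xi$ by zeros.

*Low frequencies.* Choose a constant $R$ such that $\Pr(1/R\le|\xi_j|\le R)\ge1/2$ for all $j$. Choose $\tau_0>0$ such that $q(b)\ge b^2/2$ for $|b|\le\tau_0R$.

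With probability at least $1-Ce^{-cs}$, at least $s/4$ of the $|\xi_j|$ lie in $[1/R,R]$, we have $\|\boldsymbol\xi\|^2\le Cs$, and $\|\mathbf w\|_\infty$ is below any prescribed constant. Put $\Omega=\tau_0\|\boldsymbol\xi\|$. On this event $\Omega\ge c\sqrt s$, and $Q(t)\ge ct^2$ for $|t|\le\Omega$. Thus (i) holds for a constant $B$.

*High frequencies.* Put $\delta=\delta'/\|\boldsymbol\xi\|$, where $\delta'=2^j\mu^{(1-\gamma)s}$ for some integer $j\ge0$. Substituting $t=\tau\|\boldsymbol\xi\|$ gives

$$H_{\delta,z}(\mathbf h)=\|\boldsymbol\xi\|\,\mathbb E_{\mathbf x}\big[F(\mathbf x)e^{\mathbf x^{\rm T}\mathbf h}\big],\qquad F(\mathbf x)=g(\mathbf x^{\rm T}\boldsymbol\xi),$$

where $g$ is the deterministic function

$$g(y)=\frac1{2\pi}\int_{|\tau|>\tau_0}(1-\delta'|\tau|)_+e^{\mathrm i\tau(y-\delta'z)}\,d\tau.$$

It vanishes when $\delta'\ge1/\tau_0$, so only $O(s)$ pairs $(\delta',z)$ matter.

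Every function of $\mathbf x$ has an orthogonal analysis-of-variance decomposition $F=\sum_{\mathcal J}F_{\mathcal J}$, indexed by sets of coordinates. For $\theta>0$, define

$$\|F\|_{(\theta)}^2=\sum_{\mathcal J}\theta^{|\mathcal J|}\,\mathbb E_{\mathbf x}|F_{\mathcal J}|^2.$$

For a function of one coordinate this equals $|\mathbb EF|^2+\theta\operatorname{Var}F$. The norm is multiplicative over functions of disjoint sets of coordinates. By the Cauchy-Schwarz inequality, $|\mathbb E[FF']|\le\|F\|_{(\theta)}\|F'\|_{(1/\theta)}$.

Let $\bar\mu=\mu^{1-\gamma/2}$, and fix $\theta\in(0,1)$ with $\mu+\theta<\bar\mu$ and $\mu^2+\theta\le\bar\mu^2$. For complex $h$, both $|m(h)|^2-1$ and $\operatorname{Var}e^{hx}$ are at most $e^{C|h|^2}-1$. Bernoulli's inequality then gives $\|e^{hx}\|_{(1/\theta)}\le e^{C|h|^2/\theta}$. Consequently,

$$|H_{\delta,z}(\mathbf h)|\le\|\boldsymbol\xi\|\,\|F\|_{(\theta)}\,e^{C\|\mathbf h\|^2/\theta}\qquad\text{for all }\mathbf h\in\mathbb C^p.\tag{9}$$

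We enlarge $B$ so that $B\ge C/\theta$, and take $K,\epsilon,A$ from Lemma 2.

It remains to bound $\|F\|_{(\theta)}$. Split $F$ according to the first non-zero entry of $\mathbf x_{\mathcal S}$:

$$F=g(0)1_{\{\mathbf x_{\mathcal S}=\mathbf 0\}}+\sum_{j=1}^s\sum_{a\ne0}F^{j,a},$$

$$F^{j,a}=1_{\{x_1=\dots=x_{j-1}=0,\ x_j=a\}}\,g\Big(a\xi_j+\sum_{l>j}x_l\xi_l\Big),$$

where $a$ runs over the alphabet. The indicator of one symbol has norm at most $\sqrt{\mu^2+\theta}\le\bar\mu$. Since $|g(0)|\le1/\delta'$, the first term has norm at most $\bar\mu^s/\delta'\le\mu^{\gamma s/2}$.

For $F^{j,a}$, average first over $\xi_j$. Bound its density by a constant, and apply Plancherel's identity to the Hilbert-space-valued function $y\mapsto g(y+\sum_{l>j}x_l\xi_l)$. Then average over the other $\xi_l$, using $\|e^{\mathrm ibx}\|_{(\theta)}^2=1-(1-\theta)q(b)$. The result is

$$\mathbb E_{\boldsymbol\xi}\|F^{j,a}\|_{(\theta)}^2\le C\bar\mu^{2j}\int_{\tau_0<|\tau|\le1/\delta'}\beta(\tau)^{s-j}\,d\tau,$$

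where

$$\beta(\tau)=\theta+(1-\theta)\,\mathbb E_{x,x'}\big|\mathbb E_{\zeta_1}e^{\mathrm i\tau(x-x')\zeta_1}\big|.$$

Since $\zeta_1$ has a density, $\beta$ is continuous and smaller than one away from zero. By the Riemann-Lebesgue lemma, its limit at infinity is at most $\theta+\Pr(x=x')\le\theta+\mu<\bar\mu$. So $\beta\le\bar\mu$ outside a bounded interval, and $\beta\le1-c$ on the rest of the domain of integration. Therefore

$$\mathbb E_{\boldsymbol\xi}\|F^{j,a}\|_{(\theta)}^2\le C(e^{-cs}+\bar\mu^s/\delta')\le Ce^{-c's}.$$

The triangle inequality now gives $\mathbb E_{\boldsymbol\xi}\|F\|_{(\theta)}\le Ce^{-cs}$. By Markov's inequality and a union bound, with probability at least $1-Ce^{-cs}$ we have $\|\boldsymbol\xi\|\,\|F\|_{(\theta)}\le\epsilon$ for all the relevant pairs $(\delta',z)$. Then (9) gives (ii). Lemma 2 applies, and $2K\delta_0=2K\mu^{(1-\gamma)s}/\|\boldsymbol\xi\|\le\mu^{(1-\gamma)s}$ for large $s$. ■

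## V. A Convex Estimator

In this section $\mathbf w$ is fixed and $(\rho,A)$-regular, and constants depend only on $A$ and $\nu$. Summing (7a) over the sets $|u|\le j\delta$, $j\ge1$, gives

$$\mathbb E\,e^{|\mathbf x^{\rm T}\mathbf h|-|u|/\delta}\le C\delta\qquad\text{for }\delta\ge\rho,\ \|\mathbf h\|\le1.\tag{10}$$

Write $u_i=\mathbf d_i^{\rm T}\mathbf w$, and let $y_i^0=\operatorname{sign}(u_i+e_i)$ be the uncorrupted answer. For an integer $1\le r\le s$, define

$$\|\mathbf h\|_*=\|\mathbf h\|+\|\mathbf h_{\mathcal S^c}\|_1/\sqrt r,\qquad\mathcal B=\{\mathbf h:\|\mathbf h\|_*\le1\},\qquad D=s+r\log(ep/r).$$

The following concentration bounds are proved in the Appendix.

*Lemma 3:* Let $n\ge D$. Each statement holds with probability at least $1-e^{-n}$, simultaneously for all $\mathbf h\in\mathcal B$.

(a) Let $(\mathbf d_i,\omega_i)$ be i.i.d., with $|\omega_i|\le2$ and $\mathbb E[\omega_i^2e^{|\mathbf d_i^{\rm T}\mathbf g|}]\le C\delta$ for all unit vectors $\mathbf g$. Let $\chi$ be 1-Lipschitz with $\chi(0)=0$. Then $\sum_i\omega_i\chi(\mathbf d_i^{\rm T}\mathbf h)$ is within $C'(\sqrt{N\delta n}+n)$ of its mean.

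(b) Every set $\mathcal O$ of at most $k$ indices satisfies $\sum_{i\in\mathcal O}|\mathbf d_i^{\rm T}\mathbf h|\le C(n+k\sqrt{\log(eN/k)})$.

(c) For fixed $b\ge\rho$ and $t\ge0$, we have $\sum_i(|\mathbf d_i^{\rm T}\mathbf h|-t-|u_i|/b)_+\le C(n+Nbe^{-t/6})$.

### A. One Step

Define $\Psi(x)=\mathbb E|x+\sigma Z|$ and $f(x)=\mathbb E\operatorname{sign}(x+\sigma Z)$. The function $\Psi$ is convex, $f(x)$ is a subgradient of it at $x$, and $\mathbb E[y_i^0\mid\mathbf d_i]=f(u_i)$.

Given a unit vector $\mathbf a$, a scale $\eta$ and a guess $\mathcal T$ of the support, consider

$$\underset{\mathbf v}{\text{minimize}}\quad\sum_{i\in\mathcal I}\big[\Psi(\mathbf d_i^{\rm T}\mathbf v)-y_i\mathbf d_i^{\rm T}\mathbf v\big]+\frac{c_0N\eta}{\sqrt r}\|\mathbf v_{\mathcal T^c}\|_1\tag{11a}$$

$$\text{subject to:}\quad\mathbf a^{\rm T}\mathbf v=1,\qquad\|\mathbf v\|_\infty\le2.\tag{11b}$$

If $\sigma>0$, the set $\mathcal I$ contains all the questions. If $\sigma=0$, it is $\{i:|\mathbf d_i^{\rm T}\mathbf a|\le M\eta\}$. Let $\mathbf a^+$ be a minimizer rescaled to unit norm.

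*Proposition 3:* There are constants $c_0,M,C_0,\eta_0$ with the following property. Let $n\ge D$ and

$$C_0\Big(\sqrt{\frac{\sigma n}N}+\frac{n+k_\sigma}N+\rho\Big)\le\eta\le\eta_0.\tag{12}$$

With probability at least $1-Ce^{-n}$, we have $\|\mathbf a^+-\mathbf w\|_*\le2\eta$ simultaneously for all unit $\mathbf a$ with $\|\mathbf a-\mathbf w\|_*\le4\eta$, all $\mathcal T$ with $|\mathcal T\triangle\mathcal S|\le r$, and all admissible outliers.

*Proof:* Put $\alpha=1/(\mathbf a^{\rm T}\mathbf w)$. Then $1\le\alpha\le1+16\eta^2\le2$, and $\alpha\mathbf w$ is feasible. Let $\boldsymbol\Delta$ satisfy $\mathbf a^{\rm T}\boldsymbol\Delta=0$ and $\|\boldsymbol\Delta\|_*=\eta$, so that $|\mathbf w^{\rm T}\boldsymbol\Delta|\le4\eta^2$. We show that the objective increases from $\alpha\mathbf w$ to $\alpha\mathbf w+\boldsymbol\Delta$.

The change equals $\mathcal R+\mathcal E+\mathcal P$, where $\mathcal P$ is the change in the penalty and

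$$\mathcal R=\sum_{i\in\mathcal I}R(\alpha u_i,\mathbf d_i^{\rm T}\boldsymbol\Delta),\qquad R(x,z)=\Psi(x+z)-\Psi(x)-f(x)z\ge0,$$

$$\mathcal E=\sum_{i\in\mathcal I}\big(f(\alpha u_i)-y_i\big)\mathbf d_i^{\rm T}\boldsymbol\Delta.$$

The penalized norm changes by at least $\|\boldsymbol\Delta_{\mathcal S^c}\|_1-\|\boldsymbol\Delta_{\mathcal S\triangle\mathcal T}\|_1$. Hence

$$\mathcal P\ge c_0N\eta(\eta-2\|\boldsymbol\Delta\|).\tag{13}$$

*Curvature.* Let $\chi(z)=\min\{(-z-c_1)_+,C_1\}$, so that $\chi(z)\ge(-z)_+-c_1-e^{|z|-C_1}$. By (7), we can choose $c_1\le1$ small and $C_1$ large so that

$$\mathbb E\big[1_{\{0<u\le\delta\}}\chi(\mathbf x^{\rm T}\mathbf h)\big]\ge\delta/(8A)\tag{14}$$

whenever $\delta\in[\rho,1]$, $\mathbf h\perp\mathbf w$ and $1/4\le\|\mathbf h\|\le1$.

Set $\kappa=c_1\eta/4$ and $\delta=\max\{\sigma,\kappa/4\}$. For large $C_0$, we have $\delta\in[\rho,1]$, and $N\delta/n$ is as large as needed. Lemma 3(a) with multipliers $e^{-|u_i|/\delta}$, together with (10), gives

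$$\sum_ie^{-|u_i|/\delta}|\mathbf d_i^{\rm T}\mathbf h|\le CN\delta\qquad\text{for all }\mathbf h\in\mathcal B.\tag{15}$$

Suppose that $\|\boldsymbol\Delta\|>\eta/3$. The vector $\mathbf h=(\boldsymbol\Delta-(\mathbf w^{\rm T}\boldsymbol\Delta)\mathbf w)/\eta$ lies in $\mathcal B$, is orthogonal to $\mathbf w$, and has norm at least $1/4$. By (14) and Lemma 3(a), at least $c_2N\delta$ indices satisfy $0<u_i\le\delta$ and $\mathbf d_i^{\rm T}\mathbf h\le-c_1$. For these indices,

$$\mathbf d_i^{\rm T}\boldsymbol\Delta\le-c_1\eta+4\eta^2\le-2\kappa.$$

At least half of them belong to $\mathcal I$. To check this for $\sigma=0$, put $\mathbf h'=(\mathbf a-\mathbf w)/(4\eta)\in\mathcal B$. An index outside $\mathcal I$ with $|u_i|\le\delta\le\eta$ has $|\mathbf d_i^{\rm T}\mathbf h'|\ge(M-1)/4$. By (15), there are at most $c_2N\delta/2$ such indices once $M\ge4$ is large enough.

For $0<x\le2\delta$ and $z\le-2\kappa$, the definition of $\Psi$ gives

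$$R(x,z)\ge2\kappa\Pr(0\le x+\sigma Z\le\kappa)\ge c\kappa^2/\delta.$$

Indeed, if $\sigma\le\kappa/4$, the probability is at least $\Pr(0\le Z\le2)$. Otherwise $x+\sigma Z$ has density at least $\varphi(4)/\sigma$ on $[0,\kappa]$. Summing over the indices found above, we can fix $c_0$ so that

$$\mathcal R\ge2c_0N\eta^2\qquad\text{whenever }\|\boldsymbol\Delta\|>\eta/3.\tag{16}$$

*Linear term.* We claim that, for large $C_0$ and small $\eta_0$,

$$|\mathcal E|\le c_0N\eta^2/4.\tag{17}$$

If $\sigma>0$, split $f(\alpha u_i)-y_i$ into three parts.

- We have $|f(\alpha u_i)-f(u_i)|\le C\eta^2e^{-|u_i|/\delta}$. By (15), this part contributes at most $CN\eta^3$.
- Given $\mathbf d_i$, the variable $f(u_i)-y_i^0$ has mean zero and variance at most $4\Phi(-|u_i|/\sigma)\le Ce^{-|u_i|/\delta}$. By (10) and Lemma 3(a), it contributes at most $C\eta(\sqrt{N\delta n}+n)$.
- The difference $y_i^0-y_i$ is non-zero for at most $k$ indices. By Lemma 3(b), it contributes at most $C\eta(n+k_\sigma)$.

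Since $\delta\le\sigma+\eta$, condition (12) gives (17).

If $\sigma=0$, only the outliers in $\mathcal I$ contribute. Put $m_i=\max\{|\mathbf d_i^{\rm T}\boldsymbol\Delta|/\eta,\ |\mathbf d_i^{\rm T}\mathbf h'|\}$. For $i\in\mathcal I$ we have $|u_i|\le M\eta(1+m_i)$, and so, for any $t\ge0$,

$$m_i\le2t+1+2\Big(m_i-t-\frac{|u_i|}{2M\eta}\Big)_+.$$

Lemma 3(c) yields

$$|\mathcal E|\le C\eta\big[(t+1)k+n+NM\eta e^{-t/6}\big].$$

Choosing first $t$ and then $C_0$ large proves (17).

*Conclusion.* If $\|\boldsymbol\Delta\|\le\eta/3$, use (13), (17) and $\mathcal R\ge0$. Otherwise use (16) as well. In both cases the objective increases by at least $c_0N\eta^2/12$.

By convexity, every minimizer $\hat{\mathbf v}$ has $\|\hat{\mathbf v}-\alpha\mathbf w\|_*<\eta$. Moreover, $\|\hat{\mathbf v}\|\ge\mathbf a^{\rm T}\hat{\mathbf v}=1$ and $|\,\|\hat{\mathbf v}\|-\alpha|<\eta$. Normalizing gives $\|\mathbf a^+-\mathbf w\|_*\le2\eta$. ■

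The proof also shows that it suffices to solve (11) to an objective accuracy better than $c_0N\eta^2/12$. Each step therefore takes polynomial time.

### B. The Complete Procedure

A *pass* starts from a unit vector $\mathbf a_0$, a scale $\bar\eta\le\eta_0$ and a pair $(\mathcal T,r)$. For $j=0,\dots,\lceil\log_2N\rceil$, it solves (11) with $\mathbf a=\mathbf a_j$ and $\eta=2^{-j}\bar\eta$. It sets $\mathbf a_{j+1}=\mathbf a^+$ if $\|\mathbf a^+-\mathbf a_j\|\le6\eta$, and $\mathbf a_{j+1}=\mathbf a_j$ otherwise. The last iterate is returned. This acceptance rule makes it unnecessary to know $k$ or $\rho$.

*Lemma 4:* The output of a pass is always within $12\bar\eta$ of $\mathbf a_0$. With probability at least $1-Ce^{-D}$, whenever $\|\mathbf a_0-\mathbf w\|_*\le4\bar\eta$ and $|\mathcal T\triangle\mathcal S|\le r$, the output is within $16\eta_*$ of $\mathbf w$, where

$$\eta_*=C_0\Big(\sqrt{\frac{\sigma D}N}+\frac{D+k_\sigma}N+\rho\Big).$$

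*Proof:* The first claim follows by summing a geometric series. At each scale $\eta\ge\eta_*$, apply Proposition 3 with $n=D\eta/\eta_*$, which satisfies (12). The failure probabilities sum to at most $Ce^{-D}$.

By induction, all these steps are accepted. At the first scale $\eta<\eta_*$, which is reached because $\eta_*\ge1/N$, the current iterate is within $4\eta$ of $\mathbf w$. The remaining steps move it by at most $12\eta$. ■

Let $\Pi_s$ be the map that keeps the $s$ entries of largest magnitude and rescales to unit norm. The two estimators are as follows.

- $\hat{\mathbf w}_1$ is the output of the pass with $\mathbf a_0=\Pi_s(\sum_iy_i\mathbf d_i)$, $\bar\eta=\eta_0$, $\mathcal T=\emptyset$ and $r=s$.
- $\hat{\mathbf w}_2$ is the output of the pass with $\mathbf a_0=\Pi_s(\hat{\mathbf w}_1)$, with $\mathcal T$ the $s$ indices kept, $r=\lceil s/L\rceil$, and $\bar\eta=C_2\epsilon_1$. Here $\epsilon_1=\sqrt{\sigma sL/N}+sL/N$ and $C_2$ is a large constant.

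*Proof of Theorem 2 and of (3):* First let $\mathbf w$ be regular, with $\|\mathbf w\|_\infty$ sufficiently small. We may assume that $sL/N$ and $k/N$ are small, since otherwise the bounds are trivial. For $r=s$ we have $sL\le D\le2sL$.

Let $\hat{\mathbf b}=N^{-1}\sum_iy_i\mathbf d_i$ and $\mathbf b=\mathbb E[f(u)\mathbf x]$. Since $\sigma\le1$,

$$\beta:=\mathbf b^{\rm T}\mathbf w\ge\mathbb E[u(2\Phi(u)-1)]\ge1/2,$$

because the middle expression tends to $1/\sqrt\pi$ as $\|\mathbf w\|_\infty\to0$. By Lemma 1(c), $\|\mathbf b-\beta\mathbf w\|$ is as small as we wish. By Lemma 3(a) with $\omega_i=y_i^0$ and $\delta=1$, and by Lemma 3(b), so is $\sup_{\mathbf h\in\mathcal B}|(\hat{\mathbf b}-\mathbf b)^{\rm T}\mathbf h|$.

Let $\mathcal U$ be the union of $\mathcal S$ and the $s$ indices kept from $\hat{\mathbf b}$. Unit vectors supported on $\mathcal U$ lie in $2\mathcal B$, so $\|(\hat{\mathbf b}-\beta\mathbf w)_{\mathcal U}\|$ is small. The thresholded vector is within twice this distance of $\beta\mathbf w$. Hence $\|\mathbf a_0-\mathbf w\|_*\le2\|\mathbf a_0-\mathbf w\|\le4\eta_0$. Lemma 4 now gives, with probability at least $1-Ce^{-sL}$,

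$$\|\hat{\mathbf w}_1-\mathbf w\|\le C(\epsilon_1+k_\sigma/N+\rho).\tag{18}$$

Proposition 2 turns (18) into (3). Proposition 1 gives Theorem 2 when $\|\mathbf w\|_\infty\le c$. If $\|\mathbf w\|_\infty>c$, then $\|\mathbf w\|_3^3>c^3$ and (5) is trivial. ■

*Proof of (4):* We may assume $s\ge L$, since otherwise the probability bound is vacuous. For $r=\lceil s/L\rceil$ we then have $s\le D\le5s$. The hypothesis on $N$ makes $\epsilon_1L^{3/2}$ as small as we wish, and in particular $\bar\eta\le\eta_0$. Work on the event (18), with $\rho=\mu^{(1-\gamma)s}$. Thresholding and normalizing give $\|\mathbf a_0-\mathbf w\|\le4\|\hat{\mathbf w}_1-\mathbf w\|$.

If $k_\sigma/N+\rho\ge\epsilon_1$, then (4) follows from (18) and the first claim of Lemma 4.

Otherwise $\|\mathbf a_0-\mathbf w\|\le C\epsilon_1$. Since $\xi_j$ has a bounded density, $\Pr(|\xi_j|\le c/L)\le1/(16L)$ for small $c$. By Chernoff's bound, with probability at least $1-Ce^{-cs/L}$, fewer than $r/4$ of the $\xi_j$, $j\in\mathcal S$, are this small, and $\|\boldsymbol\xi\|^2\le Cs$. On that event, $\mathbf w$ has norm at least $cL^{-3/2}$ on every set of more than $r/2$ support indices.

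On the other hand, $\|\mathbf w_{\mathcal S\setminus\mathcal T}\|\le\|\mathbf a_0-\mathbf w\|\le C\epsilon_1$. Therefore $|\mathcal S\setminus\mathcal T|\le r/2$, and so $|\mathcal S\triangle\mathcal T|\le r$. It follows that $\|\mathbf a_0-\mathbf w\|_*\le2\|\mathbf a_0-\mathbf w\|\le4\bar\eta$. Lemma 4 with $D\le5s$ gives (4). ■

*Remark 2:* The bounds of Theorem 1 also control prediction. If $\hat{\mathbf w}$ and $\mathbf w$ give different noiseless answers to a fresh question, then $|u|\le|\mathbf x^{\rm T}(\hat{\mathbf w}-\mathbf w)|$. By (10), this has probability at most $C(\|\hat{\mathbf w}-\mathbf w\|+\rho)$. For $\sigma=0$, the outliers thus add only $O(k/N)$ to the prediction error. This linear dependence improves on [14] for typical halfspaces with corrupted answers, although [14] covers all halfspaces and also allows corrupted questions.

## VI. Conclusion & Future Work

For typical partworths, a random questionnaire with a fixed number of attribute levels attains the oracle rate over an exponentially long range of sample sizes, apart from a root-logarithmic factor when noise and outliers occur together. No dither is needed, because the partworths themselves spread the utility gaps finely enough. For arbitrary partworths, discreteness costs at most a constant times $\|\mathbf w\|_3^3$.

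Several questions remain. The estimator is not the maximum likelihood estimator of [1], it requires the signal-to-noise ratio, and its constants have not been optimized. We do not know whether the factor $\sqrt{\log(eN/k)}$ can be removed in polynomial time when $\sigma>0$. Dummy-coded attributes and fractional factorial designs have dependent entries and are not covered, and our bounds are uninformative when one partworth carries a large share of the norm.

## Appendix

### A. Proof of Lemma 3

A vector with $\|\mathbf h\|\le1$ and $\|\mathbf h\|_1\le\sqrt r$ lies in twice the convex hull of the $r$-sparse unit vectors [24, Lemma 3.1]. Take $1/2$-nets of the unit sphere on $\mathcal S$ and of the unit spheres on all sets of $r$ coordinates. Their union, symmetrized, is a set $\mathcal G$ of at most $e^{CD}$ unit vectors with $\mathcal B\subseteq6\operatorname{conv}\mathcal G$.

For (a), let $Y$ be the largest absolute deviation over $\mathcal B$. Symmetrization and the contraction principle for Rademacher processes [25, Theorem 4.12] give

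$$\mathbb Ee^{\lambda Y}\le\mathbb E\exp\Big(4\lambda\sup_{\mathbf h\in\mathcal B}\Big|\sum_i\varepsilon_i\omega_i\mathbf d_i^{\rm T}\mathbf h\Big|\Big)\le\sum_{\mathbf g\in\mathcal G}\big[\mathbb E\cosh(24\lambda\omega_1\mathbf d_1^{\rm T}\mathbf g)\big]^N,$$

where the $\varepsilon_i$ are independent random signs. Since $\cosh z\le1+z^2e^{|z|}$, the right side is at most $\exp(CD+C\lambda^2N\delta)$ for $0<\lambda\le1/96$. Markov's inequality with $\lambda=\min\{1/96,\sqrt{n/(N\delta)}\}$ proves (a).

For (b), the sum is at most six times the largest of the variables $\sum_{i\in\mathcal O}\pm\mathbf d_i^{\rm T}\mathbf g$, taken over $|\mathcal O|=k$, all signs and $\mathbf g\in\mathcal G$. There are at most $e^{CD}(2eN/k)^k$ of them, and each is sub-Gaussian with variance proxy $Ck$. A union bound gives $C\sqrt{k(n+k\log(eN/k))}$, which implies (b).

For (c), the sum is convex in $\mathbf h$, so it suffices to consider $\mathbf h=6\mathbf g$ with $\mathbf g\in\mathcal G$. By (10), each summand $X_i$ satisfies

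$$\mathbb Ee^{X_i/6}\le1+e^{-t/6}\,\mathbb Ee^{|\mathbf x^{\rm T}\mathbf g|-|u|/(6b)}\le1+Cbe^{-t/6}.$$

Markov's inequality and a union bound over $\mathcal G$ complete the proof. ■
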